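\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\range}{range}
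\DeclareMathOperator{\diag}{diag}

\title{\textbf{Gradient Flow on Reparametrized Models:\\ An Exact Criterion for Equivalence to Mirror Flow}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang, Lee and Arora proved that gradient flow with a regular, commuting parametrization is a mirror flow, under an assumption on the domains of certain flows. They also found a weaker necessary condition on iterated Lie brackets and conjectured that it is sufficient. We give a necessary and sufficient condition. For any $\cC^2$ parametrization on $\RR^D$, or on a closed submanifold, gradient flow from a given initialization is a mirror flow if and only if the Jacobian has full row rank at that point and the parametrization is \emph{weakly commuting} on the reachable set. No domain assumption is needed. The new class is strictly larger: it contains an explicit map $\RR^3\to\RR^2$ that does not commute and has no conservation law. We also settle the conjecture. It is true for real analytic parametrizations, where finitely many brackets decide the question, and it is false for $\cC^\infty$ parametrizations.
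\end{abstract}

\section{Introduction}\label{sec:intro}

An overparametrized model has many parameter values with the same training loss, and the training algorithm decides which of them is returned. This preference is the \emph{implicit bias} of the algorithm. One of the few general ways to compute it is to recognize the training dynamics as a mirror flow.

Suppose that a loss $L:\RR^d\to\RR$ is minimized through a parametrization $w=G(x)$, where $x$ ranges over $\RR^D$ or a submanifold $M$ of it. Gradient flow on $x$ moves $w$ according to
\begin{align}\label{eq:gf}
\dot x=-\nabla(L\circ G)(x),\qquad \dot w=-\partial G(x)\,\partial G(x)^\top\nabla L(w).
\end{align}
Mirror flow with a Legendre function $R$ is the equation
\begin{align}\label{eq:mf}
\frac{\diff}{\diff t}\nabla R(w)=-\nabla L(w).
\end{align}
When \eqref{eq:gf} takes the form \eqref{eq:mf} with one $R$ for all losses, any interpolating limit in linear regression minimizes the Bregman divergence of $R$ from the initialization \citep{gunasekar2018}. For which $G$ and which initializations does this happen?

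The most general answer we know of is due to \citet{li2022}.\footnote{We use the numbering of the arXiv version of their paper.} Their Theorem~4.9 gives a mirror flow under three hypotheses: the vector fields $\nabla G_1,\dots,\nabla G_d$ commute, $\partial G$ has rank $d$ everywhere, and the domains of the flows of these fields satisfy a symmetry assumption. In the other direction, their Theorem~4.10 shows that a smooth $G$ which gives a mirror flow from every initialization satisfies, at every $x\in M$, the \emph{bracket condition}
\begin{align}\label{eq:bracket}
\partial G(x)\,[\nabla G_{i_1},[\nabla G_{i_2},\dots,[\nabla G_{i_{k-1}},\nabla G_{i_k}]\dots]](x)=0
\quad\text{for all }k\ge2\text{ and }i_1,\dots,i_k.
\end{align}
Their Conjecture~4.11 states that \eqref{eq:bracket} can replace commutation in Theorem~4.9.

This paper closes the gap between the two conditions. Its contributions are as follows.
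\begin{itemize}
\item In Section~\ref{sec:main} we define \emph{weakly commuting} parametrizations (Definition~\ref{def:weak}). We prove that weak commutation on the reachable set, together with rank $d$ at the initialization, is necessary and sufficient for gradient flow to be a mirror flow (Theorem~\ref{thm:main}). For closed $M$, such as $\RR^D$, there is no other hypothesis on a $\cC^2$ map $G$. If the rank is smaller than $d$, one gets a mirror flow in an affine subspace.
\item We exhibit an analytic parametrization on $\RR^3$ that gives a mirror flow without commuting (Example~\ref{ex:screw}), and show that no quadratic parametrization can do so, even from a single initialization (Theorem~\ref{thm:quadratic}). For least squares we obtain the implicit bias and the convergence of $x(t)$ itself (Corollary~\ref{cor:regression}).
\item In Section~\ref{sec:conjecture} we settle the conjecture. It holds for real analytic parametrizations (Theorem~\ref{thm:analytic}), and only brackets of length at most $\dim M-d+2$ need to be checked (Proposition~\ref{prop:finite}). It fails for $\cC^\infty$ parametrizations, by an explicit example on a closed submanifold of $\RR^8$ (Theorem~\ref{thm:counter}).
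\end{itemize}

\section{Related work}

\paragraph{Reparametrization and mirror flow.}
Particular parametrizations were treated by \citet{woodworth2020} and \citet{amid2020}, and discrete time by \citet{ghai2022}. When $G$ is a diffeomorphism, the question is whether one given matrix field is a Hessian, which is decided by the symmetry of its first derivatives \citep{gunasekar2021,barakat2026}. The difficulty addressed here is that $G$ is many-to-one, so $\partial G\,\partial G^\top$ need not be a function of $w$. Recent analyses such as \citet{labarriere2024} and \citet{jacobs2026} take the theorem of \citet{li2022} as their general tool for gradient flow. Mirror flows up to a change of time \citep{azulay2021,vega2026} are a different notion, which we do not study. We take three ideas from \citet{li2022}: constructing the conjugate of $R$ from the outputs of linear losses, bounding the length of a trajectory by the Cauchy--Schwarz inequality, and using commutator loops to prove necessity.

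\paragraph{Conservation laws and intrinsic dynamics.}
\citet{marcotte2023,marcotte2025} ask when $\partial G\,\partial G^\top$ is a function of $w$ along trajectories. Their general sufficient condition provides enough conservation laws to recover $x$ from $w$. \citet{tao2026} proves local converses under constant rank hypotheses and classifies the initializations of wide matrix factorizations for which the dynamics of $w$ close. These results concern general metrics and do not produce a Legendre function. Example~\ref{ex:screw} shows that a mirror flow can occur with no conservation law at all.

\paragraph{Control theory and geometry.}
Equation \eqref{eq:gf} is a control system with input $-\nabla L$ and output $G$, and weak commutation says that brackets are unobservable in the sense of \citet{hermann1977}. The variation formulas that we use are standard \citep{agrachev2004}. It is a classical theme that iterated brackets and derivatives determine analytic systems but not smooth ones \citep{nagano1966,sussmann1973,fliess1981}, and that in the smooth case brackets have to be transported along paths \citep{ambrose1953}. Section~\ref{sec:conjecture} follows this theme. The convexity statement in Lemma~\ref{lem:global} is akin to the convexity of complete Hessian manifolds \citep{shima1997}, although our Hessian metrics may be incomplete.

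\section{Preliminaries and notations}\label{sec:prelim}

\textbf{Notations.} We write $[d]=\{1,\dots,d\}$, $e_i$ for the standard basis vectors, and $\|\cdot\|$ for the Euclidean norm. Throughout, $M\subseteq\RR^D$ is a smooth embedded submanifold without boundary, with the induced metric. It is \emph{closed} if it is a closed subset of $\RR^D$. A \emph{parametrization} is a $\cC^2$ map $G:M\to\RR^d$. It is \emph{regular} if $\partial G$ has rank $d$ everywhere.

\subsection{Vector fields and flows}

For a vector field $X$ and a map $f$, we write $Xf=\partial f\,X$ for the derivative of $f$ along $X$. The Lie bracket is $[X,Y]=\partial Y\,X-\partial X\,Y$. Put
\begin{align*}
X_i=\nabla G_i,\qquad X_u=\sum_{i=1}^du_iX_i\quad(u\in\RR^d),\qquad K=\partial G\,\partial G^\top .
\end{align*}
Then $X_uG=Ku$ and $\|X_u\|^2=\inner{u}{Ku}$. The parametrization is \emph{commuting} if all $[X_i,X_j]$ vanish. The field in \eqref{eq:bracket} is called a \emph{bracket of length $k$}.

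Let $\psi_\mu(x)$ be the point reached from $x$ by following $X_\mu$ for unit time, and let $\cU(x)$ be the set of $\mu\in\RR^d$ for which this point exists. Thus $t\mapsto\psi_{tu}(x)$ is the gradient flow of the linear loss $-\inner{u}{w}$, and $\cU(x)$ is star-shaped about $0$. The set $\{(x,\mu):\mu\in\cU(x)\}$ is open, and $\psi$ is $\cC^1$ on it. It is smooth or analytic when $M$ and $G$ are. Define
\begin{align*}
E(x,\mu)=G(\psi_\mu(x)),\qquad\text{so that}\qquad E(x,0)=G(x),\quad\partial_\mu E(x,0)=K(x).
\end{align*}
On functions of $(x,\mu)$, the field $X_i$ acts on $x$, and $\partial_i$ denotes $\partial/\partial\mu_i$. We will often use
\begin{align}\label{eq:monotone}
\frac{\diff}{\diff t}\inner{u}{E(x,tu)}=\|X_u(\psi_{tu}(x))\|^2\ge0 .
\end{align}

\subsection{Trajectories and reachable sets}

As in \citet{li2022}, a \emph{time-dependent loss} $L_t$ switches finitely many times between $\cC^1$ functions on $\RR^d$.

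\begin{definition}[Trajectory and reachable set]
A \emph{trajectory} is a piecewise $\cC^1$ solution $x:[0,T]\to M$ of $\dot x=-\nabla(L_t\circ G)(x)$ for a given time-dependent loss. We attach to it
\begin{align*}
w(t)=G(x(t)),\qquad\mu(t)=-\int_0^t\nabla L_s(w(s))\,\diff s,
\end{align*}
so that $\dot x=X_{\dot\mu}(x)$. We say that $x(T)$ is reached from $x(0)$ \emph{with dual value} $\mu(T)$. The \emph{reachable set} $\Omega$ consists of all points reached from the initialization $\xinit$.
\end{definition}

Trajectories can be concatenated, and their dual values then add. In particular, if $x\in\Omega$ is reached with dual value $\nu$, then $\psi_\mu(x)\in\Omega$ is reached with dual value $\nu+\mu$.

To allow manifolds that are not closed, we exclude flows that simply run into the edge of $M$.

\begin{assumption}[No escape]\label{as:escape}
For all $x\in\Omega$ and $u\in\RR^d$, if $T=\sup\{t:tu\in\cU(x)\}$ is finite, then $\inner{u}{E(x,tu)}\to\infty$ as $t\uparrow T$.
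\end{assumption}

\begin{lemma}\label{lem:escape}
Assumption~\ref{as:escape} holds for every $G$ and $\xinit$ if $M$ is closed. It also holds on any $M$ if $G$ is commuting and $X_1,\dots,X_d$ are complete.
\end{lemma}

The proof is in Appendix~\ref{app:prelim}.

\begin{remark}\label{rem:domain}
Assumption~3.5 of \citet{li2022} requires, for all $i,j\in[d]$, that $\psi_{se_i}\circ\psi_{te_j}(x)$ exist exactly when $\psi_{te_j}\circ\psi_{se_i}(x)$ does. The case $i=j$ forces $X_i$ to be complete: otherwise take for $s$ a finite endpoint of the interval of existence, and for $t$ a small number of the opposite sign. So Lemma~\ref{lem:escape} covers the setting of their Theorem~4.9 as stated. If their assumption is imposed only for $i\ne j$, incomplete fields are allowed. In that case the proof of their Lemma~4.8 uses that a bounded sequence has a limit point in $M$, as it does for closed $M$, and Lemma~\ref{lem:escape} covers closed $M$ as well.
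\end{remark}

\subsection{Mirror flow and potentials}

The facts about Legendre functions and essential smoothness that we need are collected in Appendix~\ref{app:convex}.

\begin{definition}[Mirror flow]
Gradient flow from $\xinit$ \emph{is a mirror flow} if there is a Legendre function $R$ such that every trajectory from $\xinit$ satisfies $w(t)\in\inter(\dom R)$ and $\nabla R(w(t))=\nabla R(w(0))+\mu(t)$.
\end{definition}

This is the integral form of \eqref{eq:mf}. Its dual form makes sense whatever the rank of $\partial G$.

\begin{definition}[Potential]
A \emph{potential} for $(G,\xinit)$ is a closed, essentially smooth convex function $Q:\RR^d\to\RR\cup\{\infty\}$ that is $\cC^2$ on $\cU=\inter(\dom Q)$ and satisfies:
\begin{itemize}
\item[(P1)] if $x$ is reached from $\xinit$ with dual value $\nu$, then $\nu\in\cU$, $G(x)=\nabla Q(\nu)$ and $K(x)=\nabla^2Q(\nu)$;
\item[(P2)] every $\nu\in\cU$ is the dual value of some trajectory from $\xinit$.
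\end{itemize}
\end{definition}

\section{Weak commutation characterizes mirror flow}\label{sec:main}

The proofs omitted from this section are in Appendix~\ref{app:main}.

\subsection{Weakly commuting parametrization}

\begin{definition}[Weakly commuting parametrization]\label{def:weak}
A parametrization $G$ is \emph{weakly commuting} on $S\subseteq M$ if
\begin{align*}
\partial(G\circ\psi_\mu)(x)\,[\nabla G_i,\nabla G_j](x)=0\qquad\text{for all }x\in S,\ \mu\in\cU(x),\ i,j\in[d].
\end{align*}
\end{definition}

Exchanging two short training steps displaces $x$ in the direction of a bracket. Commutation asks that this displacement vanish. Weak commutation asks only that it not affect the output, even after further training on a linear loss. The difference is real already on $\RR^3$.

\begin{example}[A mirror flow without commutation]\label{ex:screw}
On $M=\RR^3$ let
\begin{align*}
p=x_1\cos x_3+x_2\sin x_3,\qquad q=x_2\cos x_3-x_1\sin x_3,\qquad G(x)=\frac{(p^2,\,q^2)}{1+x_1^2+x_2^2}.
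\end{align*}
This $G$ is weakly commuting on $\RR^3$. From every initialization with $pq\neq0$, gradient flow is the mirror flow of
\begin{align*}
R(w)=\frac14\Big(w_1\ln w_1+w_2\ln w_2+(\tau-1)\ln\tau+\frac1{2\tau}\Big),\qquad\tau=1-w_1-w_2,
\end{align*}
on the triangle $w_1,w_2,\tau>0$. Yet $X_1$, $X_2$ and $[X_1,X_2]$ are linearly independent wherever $pq\ne0$. So $G$ commutes at none of these points, and every $\cC^1$ function conserved by all trajectories is constant. The map $(p,q)$ is the classical Riemannian submersion given by a screw motion \citep{gromoll2009}. The claims are verified in Appendix~\ref{app:examples}.
\end{example}

\subsection{Main equivalence result}

The proof rests on four lemmas. The first compares a change of the starting point with a change of the linear loss.

\begin{lemma}\label{lem:transport}
Let $x\in M$, $u\in\cU(x)$ and $v\in\RR^d$, and let $f$ be a $\cC^1$ map defined near $\psi_u(x)$. Suppose that $[X_u,X_v](f\circ\psi_{(1-t)u})$ vanishes at $\psi_{tu}(x)$ for each $t\in[0,1]$. Then
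\begin{align*}
X_v(f\circ\psi_u)(x)=\frac{\diff}{\diff s}f(\psi_{u+sv}(x))\Big|_{s=0}=(X_vf)(\psi_u(x)).
\end{align*}
\end{lemma}

The second extracts from linear losses an identity that governs all losses.

\begin{lemma}\label{lem:identity}
Suppose that $E(x,\cdot)$ is a gradient field on $\cU(x)$ for every $x\in\Omega$. Then
\begin{align}\label{eq:identity}
X_iE(x,\mu)=\partial_iE(x,\mu)\qquad\text{for all }x\in\Omega,\ \mu\in\cU(x),\ i\in[d].
\end{align}
\end{lemma}

The third is the global step. It shows that $\cU(\xinit)$ is automatically convex, which is why no assumption on its shape is needed.

\begin{lemma}\label{lem:global}
If Assumption~\ref{as:escape} and \eqref{eq:identity} hold, then $\cU(\xinit)$ is convex, and $(G,\xinit)$ has a potential $Q$ with $\inter(\dom Q)=\cU(\xinit)$ and $\nabla Q=E(\xinit,\cdot)$.
\end{lemma}

The fourth shows that regularity propagates from the initialization.

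\begin{lemma}\label{lem:rank}
Let $Q$ be a potential for $(G,\xinit)$. Put $w_0=G(\xinit)$, $V=\range\partial G(\xinit)$ and $r=\dim V$. Then $\range\partial G(x)=V$ and $G(x)\in w_0+V$ for all $x\in\Omega$. Moreover:
\begin{itemize}
\item[(a)] If $r=d$, then gradient flow from $\xinit$ is the mirror flow of the Legendre function $R=Q^*$. It satisfies $\inter(\dom R)=G(\Omega)$, $\nabla R(w_0)=0$ and $\nabla^2R(G(x))=K(x)^{-1}$ for $x\in\Omega$.
\item[(b)] If $0<r<d$, let the columns of $P\in\RR^{d\times r}$ be an orthonormal basis of $V$, and write $w=w_0+P\widetilde w$. Then $\widetilde w(t)$ is a mirror flow for the loss $L_t(w_0+P\,\cdot\,)$, with a Legendre function on $\RR^r$ that does not depend on the loss.
\end{itemize}
\end{lemma}

We can now state and prove the characterization.

\begin{theorem}\label{thm:main}
Let $G:M\to\RR^d$ be $\cC^2$ and let $\xinit\in M$. Suppose that $M$ is closed or, more generally, that Assumption~\ref{as:escape} holds. The following are equivalent.
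\begin{itemize}
\item[(a)] $G$ is weakly commuting on $\Omega$.
\item[(b)] For every $x\in\Omega$, the map $\mu\mapsto G(\psi_\mu(x))$ is a gradient field on $\cU(x)$.
\item[(c)] $(G,\xinit)$ has a potential.
\item[(d)] Any two points reached from $\xinit$ with the same dual value have the same image under $G$.
\end{itemize}
Gradient flow from $\xinit$ is a mirror flow if and only if these conditions hold and $\partial G(\xinit)$ has rank $d$. The Legendre function can then be taken to be $R=Q^*$, where $\nabla Q(\mu)=G(\psi_\mu(\xinit))$. If the conditions hold and the rank is smaller, gradient flow is a mirror flow in the affine space $G(\xinit)+\range\partial G(\xinit)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a)$\Rightarrow$(b). Let $x\in\Omega$ and $u\in\cU(x)$. The points $\psi_{tu}(x)$ lie in $\Omega$, so Lemma~\ref{lem:transport} applies with $f=G$ and gives $\partial_\mu E(x,u)=K(\psi_u(x))$. This matrix is symmetric and $\cU(x)$ is star-shaped, so $E(x,\cdot)$ is a gradient by the Poincar\'e lemma.

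(b)$\Rightarrow$(c) follows from Lemmas~\ref{lem:identity} and~\ref{lem:global}, and (c)$\Rightarrow$(d) follows from (P1).

(d)$\Rightarrow$(a). Let $x\in\Omega$ be reached with dual value $\nu$, and let $\mu\in\cU(x)$. Locally uniformly in $y$, we have $\psi_{te_i}(y)=y+tX_i(y)+\frac{t^2}2\partial X_i(y)X_i(y)+o(t^2)$. Composing four such expansions gives
\begin{align*}
c(t):=\psi_{-te_j}\circ\psi_{-te_i}\circ\psi_{te_j}\circ\psi_{te_i}(x)=x+t^2[X_i,X_j](x)+o(t^2).
\end{align*}
For small $t$, the point $\psi_\mu(c(t))$ exists and is reached with dual value $\nu+\mu$. By (d), $G(\psi_\mu(c(t)))-G(\psi_\mu(x))=0$. Dividing by $t^2$ and letting $t\to0$ gives (a).

If (c) holds, Lemma~\ref{lem:rank} supplies the mirror flow. Conversely, suppose that gradient flow from $\xinit$ is the mirror flow of some $R$. Then (d) holds because $\nabla R$ is injective. If $X_u(\xinit)=0$, then the loss $-\inner{u}{w}$ leaves $w$ fixed while $\mu(t)=tu$, which forces $u=0$. So $\partial G(\xinit)$ has rank $d$.
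\end{proof}

Commuting parametrizations satisfy (a), so by Remark~\ref{rem:domain} this contains Theorem~4.9 of \citet{li2022}. Condition (b) has a further consequence. Suppose only that from each $x\in\Omega$, the gradient flows of \emph{fixed linear} losses are mirror flows of a Legendre function $R_x$. Then $E(x,\mu)=\nabla R_x^*(\nabla R_x(G(x))+\mu)$ is a gradient in $\mu$, so the equivalence holds for all time-dependent losses.

Since Theorem~\ref{thm:main} concerns one initialization at a time, it yields a complete description of the quadratic case.

\begin{theorem}\label{thm:quadratic}
Let $G_i(x)=\frac12x^\top A_ix$ on $\RR^D$, with $A_1,\dots,A_d$ symmetric. Let $W$ be the smallest subspace that contains $\xinit$ and is invariant under all $A_i$. The conditions of Theorem~\ref{thm:main} hold if and only if the restrictions $A_i|_W$ commute.
\end{theorem}

\begin{corollary}\label{cor:matrix}
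Let $n\ge2$, $U\in\RR^{n\times r}$ and $V\in\RR^{m\times r}$. For $G(U)=UU^\top$ and for $G(U,V)=UV^\top$, the conditions of Theorem~\ref{thm:main} fail at every nonzero initialization.
\end{corollary}

Corollary~4.12 of \citet{li2022} shows, for $UU^\top$, that every open set contains some initialization without a mirror flow. Corollary~\ref{cor:matrix} covers all nonzero initializations, and it also excludes mirror flows in an affine subspace, since these would satisfy (d).

\subsection{Underdetermined linear regression}

For least squares, the potential gives convergence in addition to the implicit bias. Convergence of $x(t)$ needs its own argument, because $x$ is in general not a function of $w$ on $\Omega$.

\begin{corollary}\label{cor:regression}
Let $M$ be closed, let $G$ be weakly commuting on $\Omega$, and let $\partial G(\xinit)$ have rank $d$. Let $L(w)=\frac12\|Zw-Y\|^2$, and suppose that $Zw=Y$ has a solution in $G(\Omega)$. Then gradient flow from $\xinit$ exists for all $t\ge0$ and converges exponentially fast to some $x_\infty\in M$. The point $G(x_\infty)$ is the unique minimizer of $R=Q^*$ on $\{w:Zw=Y\}$.
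\end{corollary}

\section{The bracket condition suffices for analytic parametrizations but not for smooth ones}\label{sec:conjecture}

Conjecture~4.11 of \citet{li2022} asserts that if $G$ is regular and satisfies their domain assumption and \eqref{eq:bracket} on $M$, then gradient flow from every initialization is a mirror flow. Condition \eqref{eq:bracket} controls a bracket transported along a flow only to the order of its Taylor series in time, whereas weak commutation controls it for all times. The answer therefore depends on analyticity. Omitted proofs are in Appendix~\ref{app:conjecture}.

\subsection{Analytic parametrizations}

\begin{theorem}\label{thm:analytic}
Let $M$ and $G$ be real analytic and let $\xinit\in M$. Suppose that Assumption~\ref{as:escape} holds, or that $X_1,\dots,X_d$ are complete. The following are equivalent.
\begin{itemize}
\item[(i)] $(G,\xinit)$ has a potential.
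\item[(ii)] For every $k\ge2$, the vector $X_{i_1}\cdots X_{i_k}G(\xinit)$ is symmetric in $i_1,\dots,i_k$.
\item[(iii)] The bracket condition \eqref{eq:bracket} holds at every $x\in\Omega$.
\end{itemize}
Gradient flow from $\xinit$ is a mirror flow if and only if these conditions hold and $\partial G(\xinit)$ has rank $d$.
\end{theorem}

By Remark~\ref{rem:domain}, this proves the conjecture in the analytic case. That case includes all polynomial parametrizations on $\RR^D$ and all networks with analytic activations. Condition (ii) is a test at the single point $\xinit$. When all initializations are considered together, a finite test is available.

\begin{proposition}\label{prop:finite}
Let $G$ be smooth and regular, and let $n=\dim M$. If \eqref{eq:bracket} holds on $M$ for $2\le k\le n-d+2$, then it holds on $M$ for all $k\ge2$. For all $n>d\ge2$, this statement becomes false if $n-d+2$ is replaced by $n-d+1$.
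\end{proposition}

Theorem~\ref{thm:analytic}, Lemma~\ref{lem:escape} and Proposition~\ref{prop:finite} combine to give the following.

\begin{corollary}
Let $M$ be closed and analytic, and let $G$ be analytic and regular. Gradient flow is a mirror flow from every initialization if and only if $\partial G$ annihilates all brackets of lengths $2,\dots,\dim M-d+2$.
\end{corollary}

\subsection{A smooth counterexample}

\begin{theorem}\label{thm:counter}
There are a closed three-dimensional $\cC^\infty$ submanifold $M\subset\RR^8$ and a regular $\cC^\infty$ parametrization $G:M\to\RR^2$ with the following properties. The fields $X_1,X_2$ are complete, and \eqref{eq:bracket} holds on all of $M$, but there is no initialization from which gradient flow is a mirror flow.
\end{theorem}

Complete fields satisfy the domain assumption of \citet{li2022}, so this refutes the conjecture as stated. The example has a hidden coordinate $z$ and two regions. In one region, loops change $z$, but $G$ does not depend on it. In the other, $G$ depends on $z$, but the fields commute.

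\begin{proof}[Proof of Theorem~\ref{thm:counter}]
\emph{The manifold.} Define smooth functions on $\RR$ by
\begin{align*}
\beta(s)=\begin{cases}\frac\pi4e^{1/s},&s<0,\\0,&s\ge0,\end{cases}\qquad
b(s)=\begin{cases}0,&s\le0,\\\frac12e^{-1/s}\sin(1/s),&s>0.\end{cases}
\end{align*}
Then $|b'|\le\frac12$, and $b$ has simple zeros at $\sigma_n=1/(n\pi)$ for $n\ge1$. Let $M\subset\RR^2\times\mathbb C^3=\RR^8$ be the image of $\RR^2\times(\RR/2\pi\mathbb Z)$ under
\begin{align*}
(s,y,z)\mapsto\Big(s,\ \tfrac{\sqrt3}2y,\ \tfrac12\cos(2\beta)\,e^{\mathrm iy},\ \cos\beta\,e^{\mathrm iz},\ \sin\beta\,e^{\mathrm i(z-y)}\Big),\qquad\beta=\beta(s).
\end{align*}
Put $a=\sin^2\beta$ and $\kappa=\big(1+(1+\sin^22\beta)(\beta')^2\big)^{-1}$. Since
\begin{align*}
\cos^2\beta\,\diff z^2+\sin^2\beta\,(\diff z-\diff y)^2=(\diff z-a\,\diff y)^2+\tfrac14\sin^2(2\beta)\,\diff y^2,
\end{align*}
the induced metric is $\kappa^{-1}\diff s^2+\diff y^2+(\diff z-a\,\diff y)^2$. So the map is an immersion. It is injective because $\cos\beta>0$, and it is proper. Hence $M$ is a closed embedded submanifold, with orthonormal frame $\sqrt\kappa\,\partial_s$, $\partial_y+a\,\partial_z$, $\partial_z$.

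\emph{The parametrization.} Let $G_1=s+b(s)\sin z$ and $G_2=y$. Their gradients are
\begin{align*}
X_1&=\kappa(s)\,\partial_s,&X_2&=\partial_y+a(s)\,\partial_z&&\text{for }s\le0,\\
X_1&=(1+b'(s)\sin z)\,\partial_s+b(s)\cos z\,\partial_z,&X_2&=\partial_y&&\text{for }s\ge0.
\end{align*}
They are independent everywhere and have bounded coefficients, so $G$ is regular and both fields are complete. On $\{s<0\}$, induction shows that each bracket of length at least two has the form $h(s)\partial_z$, and $\partial_zG=0$ there. On $\{s>0\}$ the fields commute. By continuity, \eqref{eq:bracket} holds on all of $M$.

\emph{Failure of the mirror flow.} We show that condition (d) of Theorem~\ref{thm:main} fails. The $\partial_s$-component of $X_1$ is bounded below by a positive constant, so from any initialization one can reach a point $(0,y_0,z_0)$. From there follow $-X_1$, $X_2$, $X_1$ and $-X_2$, each for time $\delta>0$. This loop does not change the dual value. It ends at $(0,y_0,z_1)$ with $z_1=z_0+\delta\,a(s_\delta)$, where $s_\delta<0$ is the value of $s$ after the first leg. Since $0<a(s_\delta)<1$, we have $\sin z_1\ne\sin z_0$ for all small $\delta$.

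For $k=0,1$, let $(s^k(t),y_0,z^k(t))$ be the integral curve of $X_1$ from $(0,y_0,z_k)$, and let $g_k(t)$ be the value of $G_1$ along it. Condition (d) would give $g_0=g_1$. Let $t_n\downarrow0$ be the times with $s^0(t_n)=\sigma_n$. Then $g_1(t_n)=g_0(t_n)=\sigma_n$. For each $z$, the function $s\mapsto s+b(s)\sin z$ is strictly increasing and fixes $\sigma_n$, so $s^1(t_n)=\sigma_n$ as well. Since $g_k'=\|X_1\|^2$,
\begin{align*}
g_k'(t_n)=\big(1+b'(\sigma_n)\sin z^k(t_n)\big)^2,\qquad k=0,1.
\end{align*}
These two numbers are equal and $0<|b'(\sigma_n)|\le\frac12$, so $\sin z^0(t_n)=\sin z^1(t_n)$. Letting $n\to\infty$ gives $\sin z_0=\sin z_1$, a contradiction.
\end{proof}

For initializations with $s=0$, the trajectories in this proof are arbitrarily short, so the conjecture fails even locally. The example does use a curved $M$, and Example~\ref{ex:screw} is not polynomial. This leaves two narrower questions, which we have not resolved.

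\medskip
\noindent\textbf{Open Questions:} Does \eqref{eq:bracket} on all of $\RR^D$ imply weak commutation for a $\cC^\infty$ map $G:\RR^D\to\RR^d$? Is there a polynomial map that is weakly commuting on $\RR^D$ but not commuting?

\section{Conclusion}

Gradient flow on a reparametrized model is a mirror flow exactly when the Jacobian has full row rank at the initialization and the brackets of the gradient fields cannot be detected in the output. The order of training steps may still affect the parameters themselves. On a closed manifold, convexity of the dual domain, essential smoothness and regularity along trajectories all follow from this condition. For analytic models the condition is equivalent to the bracket condition of \citet{li2022}, and for smooth models it is strictly stronger.

\begin{thebibliography}{99}

\bibitem[Agrachev and Sachkov(2004)]{agrachev2004}
\textsc{Agrachev, A.} and \textsc{Sachkov, Y.} (2004). \textit{Control Theory from the Geometric Viewpoint}. Springer.

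\bibitem[Alvarez et~al.(2004)]{alvarez2004}
\textsc{Alvarez, F.}, \textsc{Bolte, J.} and \textsc{Brahic, O.} (2004). Hessian Riemannian gradient flows in convex programming. \textit{SIAM J. Control Optim.} \textbf{43} 477--501.

\bibitem[Ambrose and Singer(1953)]{ambrose1953}
\textsc{Ambrose, W.} and \textsc{Singer, I.~M.} (1953). A theorem on holonomy. \textit{Trans. Amer. Math. Soc.} \textbf{75} 428--443.

\bibitem[Amid and Warmuth(2020)]{amid2020}
\textsc{Amid, E.} and \textsc{Warmuth, M.~K.} (2020). Reparameterizing mirror descent as gradient descent. In \textit{NeurIPS}.

\bibitem[Azulay et~al.(2021)]{azulay2021}
\textsc{Azulay, S.}, \textsc{Moroshko, E.}, \textsc{Nacson, M.~S.}, \textsc{Woodworth, B.}, \textsc{Srebro, N.}, \textsc{Globerson, A.} and \textsc{Soudry, D.} (2021). On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. In \textit{ICML}.

\bibitem[Barakat et~al.(2026)]{barakat2026}
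\textsc{Barakat, A.}, \textsc{Kontogiannis, A.}, \textsc{Pollatos, V.}, \textsc{Panageas, I.} and \textsc{Varvitsiotis, A.} (2026). Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373.

\bibitem[Fliess(1981)]{fliess1981}
\textsc{Fliess, M.} (1981). Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives. \textit{Bull. Soc. Math. France} \textbf{109} 3--40.

\bibitem[Ghai et~al.(2022)]{ghai2022}
\textsc{Ghai, U.}, \textsc{Lu, Z.} and \textsc{Hazan, E.} (2022). Non-convex online learning via algorithmic equivalence. In \textit{NeurIPS}.

\bibitem[Gromoll and Walschap(2009)]{gromoll2009}
\textsc{Gromoll, D.} and \textsc{Walschap, G.} (2009). \textit{Metric Foliations and Curvature}. Birkh\"auser.

\bibitem[Gunasekar et~al.(2018)]{gunasekar2018}
\textsc{Gunasekar, S.}, \textsc{Lee, J.}, \textsc{Soudry, D.} and \textsc{Srebro, N.} (2018). Characterizing implicit bias in terms of optimization geometry. In \textit{ICML}.

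\bibitem[Gunasekar et~al.(2021)]{gunasekar2021}
\textsc{Gunasekar, S.}, \textsc{Woodworth, B.} and \textsc{Srebro, N.} (2021). Mirrorless mirror descent: A natural derivation of mirror descent. In \textit{AISTATS}.

\bibitem[Hermann and Krener(1977)]{hermann1977}
\textsc{Hermann, R.} and \textsc{Krener, A.~J.} (1977). Nonlinear controllability and observability. \textit{IEEE Trans. Automat. Control} \textbf{22} 728--740.

\bibitem[Jacobs et~al.(2026)]{jacobs2026}
\textsc{Jacobs, T.}, \textsc{Zhou, C.} and \textsc{Burkholz, R.} (2026). Never saddle for reparameterized steepest descent as mirror flow. arXiv:2603.02064.

\bibitem[Labarri\`ere et~al.(2024)]{labarriere2024}
\textsc{Labarri\`ere, H.}, \textsc{Molinari, C.}, \textsc{Rosasco, L.}, \textsc{Vega, C.} and \textsc{Villa, S.} (2024). Optimization insights into deep diagonal linear networks. arXiv:2412.16765.

\bibitem[Li et~al.(2022)]{li2022}
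\textsc{Li, Z.}, \textsc{Wang, T.}, \textsc{Lee, J.~D.} and \textsc{Arora, S.} (2022). Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. In \textit{NeurIPS}. arXiv:2207.04036.

\bibitem[Marcotte et~al.(2023)]{marcotte2023}
\textsc{Marcotte, S.}, \textsc{Gribonval, R.} and \textsc{Peyr\'e, G.} (2023). Abide by the law and follow the flow: Conservation laws for gradient flows. In \textit{NeurIPS}.

\bibitem[Marcotte et~al.(2025)]{marcotte2025}
\textsc{Marcotte, S.}, \textsc{Peyr\'e, G.} and \textsc{Gribonval, R.} (2025). Intrinsic training dynamics of deep neural networks. arXiv:2508.07370.

\bibitem[Nagano(1966)]{nagano1966}
\textsc{Nagano, T.} (1966). Linear differential systems with singularities and an application to transitive Lie algebras. \textit{J. Math. Soc. Japan} \textbf{18} 398--404.

\bibitem[Nash(1956)]{nash1956}
\textsc{Nash, J.} (1956). The imbedding problem for Riemannian manifolds. \textit{Ann. of Math.} \textbf{63} 20--63.

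\bibitem[Rockafellar(1970)]{rockafellar1970}
\textsc{Rockafellar, R.~T.} (1970). \textit{Convex Analysis}. Princeton University Press.

\bibitem[Shima and Yagi(1997)]{shima1997}
\textsc{Shima, H.} and \textsc{Yagi, K.} (1997). Geometry of Hessian manifolds. \textit{Differential Geom. Appl.} \textbf{7} 277--290.

\bibitem[Sussmann(1973)]{sussmann1973}
\textsc{Sussmann, H.~J.} (1973). Orbits of families of vector fields and integrability of distributions. \textit{Trans. Amer. Math. Soc.} \textbf{180} 171--188.

\bibitem[Tao(2026)]{tao2026}
\textsc{Tao, S.} (2026). When parameter gradient flows close in representation space. arXiv:2610.27474.

\bibitem[Vega et~al.(2026)]{vega2026}
\textsc{Vega, C.}, \textsc{Molinari, C.}, \textsc{Rosasco, L.} and \textsc{Villa, S.} (2026). Optimization by reparametrization: Time-warped mirror flows with singular geometry. arXiv:2610.07040.

\bibitem[Woodworth et~al.(2020)]{woodworth2020}
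\textsc{Woodworth, B.}, \textsc{Gunasekar, S.}, \textsc{Lee, J.~D.}, \textsc{Moroshko, E.}, \textsc{Savarese, P.}, \textsc{Golan, I.}, \textsc{Soudry, D.} and \textsc{Srebro, N.} (2020). Kernel and rich regimes in overparametrized models. In \textit{COLT}.

\end{thebibliography}

\appendix

\section{Background from convex analysis}\label{app:convex}

Let $f:\RR^d\to\RR\cup\{\infty\}$ be convex and closed, that is, lower semicontinuous. Put $C=\inter(\dom f)$. The function $f$ is \emph{essentially smooth} if $C$ is nonempty, $f$ is differentiable on $C$, and $\|\nabla f\|\to\infty$ along every sequence in $C$ that converges to a boundary point of $C$. It is a \emph{Legendre function} if it is also strictly convex on $C$. Its conjugate is $f^*(w)=\sup_\mu\{\inner{\mu}{w}-f(\mu)\}$. We use three results of \citet{rockafellar1970}.
\begin{itemize}
\item[(C1)] (Theorem~26.5) If $f$ is Legendre, then so is $f^*$, and $\nabla f$ is a bijection from $C$ onto $\inter(\dom f^*)$ with inverse $\nabla f^*$.
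\item[(C2)] (Lemma~26.2) If $f$ is essentially smooth, $a\in C$ and $c\in\partial C$, then $\frac{\diff}{\diff s}f(a+s(c-a))\to\infty$ as $s\uparrow1$.
\item[(C3)] (Corollary~8.7.1) If one nonempty sublevel set of $f$ is bounded, then all sublevel sets are bounded.
\end{itemize}

\section{Omitted proofs in Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Let $M$ be closed and $T<\infty$. Put $\gamma(t)=\psi_{tu}(x)$ and $h(t)=\inner{u}{G(\gamma(t))}$. By \eqref{eq:monotone}, $h'=\|\dot\gamma\|^2$. The Cauchy--Schwarz inequality gives, for $0\le s<t<T$,
\begin{align*}
\|\gamma(t)-\gamma(s)\|^2\le(t-s)\,(h(t)-h(s)).
\end{align*}
If the nondecreasing function $h$ were bounded, $\gamma(t)$ would converge as $t\uparrow T$. The limit would lie in $M$, so $\gamma$ would extend beyond $T$, which is impossible.

If the $X_i$ are complete and commute, then their flows commute. Hence $t\mapsto\psi_{tu_1e_1}\circ\dots\circ\psi_{tu_de_d}(x)$ is an integral curve of $X_u$ defined on $\RR$, and $T$ is never finite.
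\end{proof}

\section{Omitted proofs in Section~\ref{sec:main}}\label{app:main}

\subsection{The four lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Let $\gamma(t)=\psi_{tu}(x)$, and let $P_t:T_xM\to T_{\gamma(t)}M$ be the differential of $\psi_{tu}$ at $x$. In a chart, $\dot P_t=\partial X_u(\gamma(t))P_t$. Therefore, for every $\cC^1$ vector field $B$,
\begin{align}\label{eq:pullback}
\frac{\diff}{\diff t}\Big(P_t^{-1}B(\gamma(t))\Big)=P_t^{-1}[X_u,B](\gamma(t)).
\end{align}
By variation of constants,
\begin{align}\label{eq:variation}
\frac{\diff}{\diff s}\psi_{u+sv}(x)\Big|_{s=0}=P_1\int_0^1P_t^{-1}X_v(\gamma(t))\,\diff t.
\end{align}
The differential of $\psi_{(1-t)u}$ at $\gamma(t)$ is $P_1P_t^{-1}$. So the function
\begin{align}\label{eq:h}
h_B(t):=\partial f(\gamma(1))\,P_1P_t^{-1}B(\gamma(t))=B(f\circ\psi_{(1-t)u})(\gamma(t))
\end{align}
satisfies $h_B'=h_{[X_u,B]}$ by \eqref{eq:pullback}. The hypothesis says that $h_{X_v}$ is constant on $[0,1]$. The three quantities in the lemma are $h_{X_v}(0)$, $\int_0^1h_{X_v}(t)\,\diff t$ by \eqref{eq:variation}, and $h_{X_v}(1)$.
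\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Define the $\cC^1$ function $\Theta(x,\mu)=\int_0^1\inner{\mu}{E(x,t\mu)}\,\diff t$. For $x\in\Omega$, the hypothesis gives $\partial_j\Theta=E_j$ and $\partial_iE_j=\partial_jE_i$. The curve $s\mapsto\psi_{se_i}(x)$ stays in $\Omega$. Hence the $\cC^1$ function $\Theta(\psi_{se_i}(x),\mu)$ of $(s,\mu)$ has $\mu_j$-derivative $E_j(\psi_{se_i}(x),\mu)$, which is again $\cC^1$. By Schwarz's theorem, $\partial_jX_i\Theta$ exists and
\begin{align}\label{eq:schwarz}
\partial_jX_i\Theta=X_iE_j\qquad\text{for }x\in\Omega.
\end{align}

For small $s$, the group property of the flow of $X_\mu$ gives
\begin{align*}
E(\psi_{s\mu}(x),\mu)=E(x,(1+s)\mu),\qquad\Theta(\psi_{s\mu}(x),\mu)=\int_s^{1+s}\inner{\mu}{E(x,t\mu)}\,\diff t.
\end{align*}
Differentiating at $s=0$, we get
\begin{align}\label{eq:ray}
\sum_i\mu_iX_iE=\sum_i\mu_i\partial_iE,\qquad\sum_i\mu_iX_i\Theta=\inner{\mu}{E-G}.
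\end{align}
Now differentiate the second identity in $\mu_j$ and use \eqref{eq:schwarz}:
\begin{align*}
X_j\Theta+\sum_i\mu_iX_iE_j=E_j-G_j+\sum_i\mu_i\partial_jE_i.
\end{align*}
The two sums are equal, by the first identity in \eqref{eq:ray} and the symmetry $\partial_iE_j=\partial_jE_i$. Hence $X_j\Theta=E_j-G_j$. Differentiating in $\mu_k$ gives $X_jE_k=\partial_kE_j=\partial_jE_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:global}]
Write $\cU=\cU(\xinit)$.

\emph{Step 1: translation of the domain.} We claim that every trajectory from $\xinit$ satisfies, for all $t\in[0,T]$ and $\nu\in\cU$,
\begin{align}\label{eq:translate}
\cU(x(t))=\cU-\mu(t),\qquad E(x(t),\nu-\mu(t))=E(\xinit,\nu).
\end{align}
Fix any $\nu\in\RR^d$. The set $J=\{t\in[0,T]:\nu-\mu(t)\in\cU(x(t))\}$ is relatively open. On $J$, except at finitely many times, \eqref{eq:identity} gives
\begin{align*}
\frac{\diff}{\diff t}E(x(t),\nu-\mu(t))=\sum_i\dot\mu_i(t)\,(X_iE-\partial_iE)=0 .
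\end{align*}
So on a connected component $I$ of $J$, the function $E(x(t),\nu-\mu(t))$ equals a constant $\bar w$.

We show that $I$ is closed. Let $t_n\in I$ converge to $t_*$. Put $x_n=x(t_n)$ and $u_n=\nu-\mu(t_n)$, with limits $x_*$ and $u_*$. Suppose that $u_*\notin\cU(x_*)$, so that $S=\sup\{s:su_*\in\cU(x_*)\}\le1$. For $0\le s<S$, continuity of $E$ and \eqref{eq:monotone} give
\begin{align*}
\inner{u_*}{E(x_*,su_*)}=\lim_n\inner{u_n}{E(x_n,su_n)}\le\lim_n\inner{u_n}{E(x_n,u_n)}=\inner{u_*}{\bar w}.
\end{align*}
This contradicts Assumption~\ref{as:escape}. So $t_*\in J$, and hence $t_*\in I$. Thus $J$ is either empty or all of $[0,T]$. Since $0\in J$ exactly when $\nu\in\cU$, this proves \eqref{eq:translate}.

\emph{Step 2: convexity.} Each $\nu\in\cU$ is the dual value of the trajectory $t\mapsto\psi_{t\nu}(\xinit)$ on $[0,1]$. By \eqref{eq:translate}, the set $\cU-\nu=\cU(\psi_\nu(\xinit))$ is star-shaped about $0$. So $\cU$ is star-shaped about each of its points, which means that it is convex.

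\emph{Step 3: the potential.} Since $0\in\cU(x(t))$, we have $\mu(t)\in\cU$. Evaluate the second identity in \eqref{eq:translate}, and its derivative in $\nu$, at $\nu=\mu(t)$:
\begin{align*}
G(x(t))=E(\xinit,\mu(t)),\qquad K(x(t))=\partial_\mu E(\xinit,\mu(t)).
\end{align*}
Every point of $\cU$ is a dual value, so the Jacobian of $E(\xinit,\cdot)$ is symmetric and positive semidefinite on $\cU$. Hence $E(\xinit,\cdot)=\nabla Q$ for a convex $\cC^2$ function $Q$ on $\cU$. Extend $Q$ by $\infty$ outside $\cU$ and take its lower semicontinuous hull. The result is closed and convex, is unchanged on $\cU$, and has $\inter(\dom Q)=\cU$. It satisfies (P1) and (P2).

\emph{Step 4: essential smoothness.} Let $\mu_n\in\cU$ converge to $\mu_*\in\partial\cU$. For $0\le s<1$ we have $s\mu_*\in\cU$, and \eqref{eq:monotone} gives
\begin{align*}
\liminf_n\inner{\mu_n}{\nabla Q(\mu_n)}\ge\lim_n\inner{\mu_n}{\nabla Q(s\mu_n)}=\inner{\mu_*}{E(\xinit,s\mu_*)}.
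\end{align*}
By Assumption~\ref{as:escape}, the right side tends to $\infty$ as $s\uparrow1$. The sequence $\mu_n$ is bounded, so $\|\nabla Q(\mu_n)\|\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $x\in\Omega$ be reached with dual value $\nu$, and suppose that $K(x)u=0$. Then $X_u(x)=0$, so $x$ is also reached with dual value $\nu+tu$ for every $t\in\RR$. By (P1), the line $\nu+\RR u$ lies in $\cU$, and $\nabla Q=G(x)$ on it. For $\mu\in\cU$, monotonicity of $\nabla Q$ gives
\begin{align*}
\inner{\nabla Q(\mu)-G(x)}{\mu-\nu-tu}\ge0\qquad\text{for all }t\in\RR.
\end{align*}
Hence $\inner{\nabla Q(\mu)-G(x)}{u}=0$ on $\cU$. Differentiating gives $\nabla^2Q\,u=0$ on $\cU$, and so $Ku=0$ on $\Omega$.

It follows that $\ker K=V^\perp$ throughout $\Omega$, that is, $\range\partial G=V$. In view of (P2), we have also shown four facts: $\ker\nabla^2Q=V^\perp$ on $\cU$; $\cU+V^\perp=\cU$; $\nabla Q$ is invariant under translation by $V^\perp$; and $\nabla Q-w_0$ takes values in $V$.

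If $r=d$, then $\nabla^2Q$ is positive definite, so $Q$ is Legendre. By (C1), (P1) and (P2), $R=Q^*$ is Legendre, $\inter(\dom R)=G(\Omega)$, and $\nabla R(w(t))=\mu(t)$. The inverse function theorem gives the formula for $\nabla^2R$.

If $0<r<d$, put $\widetilde Q(\xi)=Q(P\xi)-\inner{P\xi}{w_0}$. This function is closed and convex. Since $0\in\cU$, the interior of its domain is $\{\xi:P\xi\in\cU\}$. There its Hessian is positive definite, and $\|\nabla\widetilde Q(\xi)\|=\|\nabla Q(P\xi)-w_0\|$. So $\widetilde Q$ is Legendre. Translation invariance gives $\widetilde w(t)=\nabla\widetilde Q(P^\top\mu(t))$. By (C1),
\begin{align*}
\nabla\widetilde Q^*(\widetilde w(t))=P^\top\mu(t)=-\int_0^tP^\top\nabla L_s(w_0+P\widetilde w(s))\,\diff s,
\end{align*}
which is the claimed mirror flow.
\end{proof}

\subsection{Examples}\label{app:examples}

\begin{proof}[Verification of Example~\ref{ex:screw}]
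Let $y=(p,q)^\top$, $\rho=1+\|y\|^2=1+x_1^2+x_2^2$, $\xi=y/\sqrt\rho$ and $\Pi=I-\xi\xi^\top$. Then $w_i=\xi_i^2$ and $\tau=1-\|\xi\|^2=1/\rho$. We have
\begin{align*}
\nabla p=(\cos x_3,\ \sin x_3,\ q),\qquad\nabla q=(-\sin x_3,\ \cos x_3,\ -p).
\end{align*}
The Gram matrix of these two vectors is $\rho I-yy^\top=\rho\Pi$. Also $\partial\xi/\partial y=\rho^{-1/2}\Pi$. Hence
\begin{align*}
K=4\diag(\xi)\,\Pi^3\diag(\xi).
\end{align*}
The matrix $\Pi$ acts as $\tau$ on $\xi$ and as the identity on $\xi^\perp$. Therefore
\begin{align*}
\Pi^3=I-(1+\tau+\tau^2)\xi\xi^\top,\qquad\Pi^{-3}=I+(\tau^{-1}+\tau^{-2}+\tau^{-3})\xi\xi^\top .
\end{align*}
The first formula shows that row $i$ of $K$ is $w_i$ times a bounded vector. Since $\dot w=K\dot\mu$, trajectories do not leave $\{pq\ne0\}=\{w_1,w_2>0\}$. On this set, the second formula gives
\begin{align*}
K^{-1}=\tfrac14\Big(\diag(w_1^{-1},w_2^{-1})+(\tau^{-1}+\tau^{-2}+\tau^{-3})\mathbf 1\mathbf 1^\top\Big)=\nabla^2R(w).
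\end{align*}
So $\frac{\diff}{\diff t}\nabla R(w)=\dot\mu$.

Next, $4\,\partial R/\partial w_i=\ln w_i-\ln\tau+\tau^{-1}+\frac12\tau^{-2}$. If $w$ tends to a boundary point of the triangle with $\tau=0$, this expression tends to $\infty$ for the larger $w_i$. At any other boundary point it tends to $-\infty$ for some $i$. So the closed extension of $R$ is Legendre. By Theorem~\ref{thm:main}, $G$ is weakly commuting on $\{pq\ne0\}$, and by continuity on $\RR^3$.

Finally, the form $\omega=\diff x_3+x_1\diff x_2-x_2\diff x_1$ annihilates $\nabla p$ and $\nabla q$, and $\diff\omega(\nabla p,\nabla q)=2$. So $\omega(X_1)=\omega(X_2)=0$, while
\begin{align*}
\omega([X_1,X_2])=-\diff\omega(X_1,X_2)=-2\det\frac{\partial w}{\partial y}=-8\,\xi_1\xi_2\,\tau^2.
\end{align*}
Hence the three fields span $\RR^3$ where $pq\ne0$. A conserved $\cC^1$ function is annihilated by $X_1$ and $X_2$. It is constant along the curve $c(t)$ in the proof of Theorem~\ref{thm:main}, so it is annihilated by $[X_1,X_2]$ too. Its gradient thus vanishes on a dense set, and it is constant.
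\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Here $X_i(x)=A_ix$ and $\psi_{te_i}=e^{tA_i}$. Trajectories from $\xinit$ stay in $W$. The span of $\Omega$ is invariant under every $e^{tA_i}$, hence under every $A_i$, and so it equals $W$. If the $A_i|_W$ commute, then all $[X_i,X_j]$ vanish on $\Omega$, and condition (a) holds.

Conversely, let $Q$ be a potential. Along any trajectory from $\xinit$,
\begin{align*}
\frac{\diff}{\diff t}\|x\|^2=2\sum_i\dot\mu_i\,x^\top A_ix=4\inner{\dot\mu}{G(x)}=4\frac{\diff}{\diff t}Q(\mu).
\end{align*}
So the norm of a reachable point is determined by its dual value. Let $y\in\Omega$ be reached with dual value $\nu$. For every $t\in\RR$, the point $e^{tA_i}e^{A_j}e^{-tA_i}y$ is reached with dual value $\nu+e_j$, so its norm does not depend on $t$. As $\Omega$ spans $W$, the operators $e^{tA_i}e^{A_j}e^{-tA_i}|_W$ are bounded uniformly in $t\in\RR$.

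Take an orthonormal eigenbasis of $A_i|_W$, with eigenvalues $\lambda_k$. In this basis the operators have entries $e^{t(\lambda_k-\lambda_l)}(e^{A_j})_{kl}$. Hence $(e^{A_j})_{kl}=0$ whenever $\lambda_k\ne\lambda_l$, which means that $e^{A_j}$ commutes with $A_i$ on $W$. The symmetric matrix $A_j$ is a polynomial in $e^{A_j}$, so it commutes with $A_i$ on $W$ as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matrix}]
By Theorem~\ref{thm:quadratic}, it is enough to show that commutation on $W$ forces $W=\{0\}$. For distinct $k,l\in[n]$, let $J_{kl}=e_ke_l^\top-e_le_k^\top$. Since $n\ge2$, only $U=0$ satisfies $J_{kl}U=0$ for all $k\ne l$.

For $UU^\top$, the fields $X_u$ are the maps $U\mapsto SU$ with $S$ symmetric. The commutator of $e_ke_k^\top$ and $e_ke_l^\top+e_le_k^\top$ is $J_{kl}$, so $W=\{0\}$.

For $UV^\top$, the fields are the maps $(U,V)\mapsto(CV,C^\top U)$ with $C\in\RR^{n\times m}$. The commutator of the maps given by $e_ke_1^\top$ and $e_le_1^\top$ has first component $J_{kl}U$. So $U=0$ for every $(U,V)\in W$. Invariance of $W$ then gives $CV=0$ for all $C$, so $V=0$.
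\end{proof}

\subsection{Linear regression}

We argue in the dual variable, as is common for Hessian gradient flows \citep{alvarez2004}.

\begin{proof}[Proof of Corollary~\ref{cor:regression}]
We have $\int_0^t\|\dot x\|^2\,\diff s\le L(w(0))$. Since $M$ is closed, the argument of Lemma~\ref{lem:escape} shows that the flow exists for all $t\ge0$.

Let $\bar w=\nabla Q(\bar\mu)\in G(\Omega)$ satisfy $Z\bar w=Y$. The closed convex function $\Phi(\mu)=Q(\mu)-\inner{\mu}{\bar w}$ has the unique minimizer $\bar\mu$, so by (C3) its sublevel sets are compact. It therefore attains its minimum over $S=\range Z^\top$ at some $\mu_*$. If $\mu_*\in\partial\cU$, then (C2) and convexity give $\Phi(s\mu_*)<\Phi(\mu_*)$ for $s<1$ close to $1$, which is impossible. So $\mu_*\in\cU$. The first-order condition says that $w_*=\nabla Q(\mu_*)$ satisfies $Zw_*=Z\bar w=Y$. Since $\nabla R(w_*)=\mu_*\in S$ and $R$ is strictly convex near $w_*$, the point $w_*$ is the unique minimizer of $R$ on $\{Zw=Y\}$.

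Put $\delta=\mu(t)-\mu_*$. Then $\delta\in S$ and $\dot\delta=-Z^\top Z(\nabla Q(\mu)-\nabla Q(\mu_*))$. The quadratic form $H=\inner{\delta}{(Z^\top Z)^+\delta}$, defined with the pseudoinverse, is positive definite on $S$. Choose $c,\varepsilon>0$ such that the closed ball of radius $\varepsilon$ about $\mu_*$ lies in $\cU$ and $\nabla^2Q\succeq cI$ on it. Then
\begin{align*}
\dot H=-2\inner{\delta}{\nabla Q(\mu)-\nabla Q(\mu_*)}\le-2c\,\|\delta\|\min(\|\delta\|,\varepsilon).
\end{align*}
So $\delta$ is bounded, and then $\dot H\le-c'H$ for some $c'>0$. Hence $\mu\to\mu_*$ and $\dot\mu\to0$ exponentially fast. By (P1), $\|\dot x\|^2=\inner{\dot\mu}{\nabla^2Q(\mu)\dot\mu}$ also decays exponentially. So $x(t)$ converges exponentially fast to some $x_\infty\in M$, and $G(x_\infty)=w_*$.
\end{proof}

\section{Omitted proofs in Section~\ref{sec:conjecture}}\label{app:conjecture}

For analytic $M$ and $G$, let $\cF$ be the class of analytic maps $f$ from an open subset of $M$ to $\RR^d$ such that $Bf=0$ on $\Omega\cap\dom f$ for every bracket $B$ of length at least two. Condition (iii) of Theorem~\ref{thm:analytic} says that $G\in\cF$.

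\begin{lemma}\label{lem:class}
If $f\in\cF$ and $u\in\RR^d$, then $f\circ\psi_u\in\cF$. Moreover, $X_v(f\circ\psi_u)=(X_vf)\circ\psi_u$ on $\Omega\cap\dom(f\circ\psi_u)$ for all $v\in\RR^d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:class}]
Let $x\in\Omega\cap\dom(f\circ\psi_u)$, and let $B$ be a bracket of length at least two. The function $h_B$ in \eqref{eq:h} is analytic on $[0,1]$. Its $k$-th derivative at $t=1$ is $(B_kf)(\psi_u(x))$, where $B_0=B$ and $B_{k+1}=[X_u,B_k]$. Each $B_k$ is a linear combination of brackets of length at least two, and $\psi_u(x)\in\Omega$. So all these derivatives vanish, and $h_B\equiv0$. In particular $B(f\circ\psi_u)(x)=h_B(0)=0$. Taking $B=[X_i,X_j]$ also verifies the hypothesis of Lemma~\ref{lem:transport}, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
(i)$\Rightarrow$(ii). By (P1), for small $t_1,\dots,t_k$,
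\begin{align*}
G\big(\psi_{t_ke_{i_k}}\circ\dots\circ\psi_{t_1e_{i_1}}(\xinit)\big)=\nabla Q(t_1e_{i_1}+\dots+t_ke_{i_k}).
\end{align*}
So the left side does not change when the factors are permuted. Its derivative $\partial_{t_1}\cdots\partial_{t_k}$ at $0$ is $X_{i_1}\cdots X_{i_k}G(\xinit)$.

(ii)$\Rightarrow$(iii). Consider all differences $X_{i_1}\cdots X_{i_k}G-X_{j_1}\cdots X_{j_k}G$, where $(j_1,\dots,j_k)$ is a permutation of $(i_1,\dots,i_k)$. This family of analytic maps is preserved by each $X_i$. Its common zero set $\Sigma$ is closed in $M$ and contains $\xinit$. If $x\in\Sigma$ and $g$ belongs to the family, then all derivatives of the analytic function $t\mapsto g(\psi_{tu}(x))$ vanish at $0$. So $\Sigma$ is invariant under every $\psi_u$. A trajectory solves $\dot x=X_{\dot\mu}(x)$, and $\dot\mu$ is a uniform limit of piecewise constant functions. By continuous dependence of solutions, every point of $\Omega$ is a limit of points $\psi_{u_N}\circ\dots\circ\psi_{u_1}(\xinit)$. Thus $\Omega\subseteq\Sigma$.

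As a differential operator, a bracket of length $k\ge2$ is a linear combination of permutations of one product $X_{i_1}\cdots X_{i_k}$, with coefficients that sum to zero. It therefore annihilates $G$ on $\Sigma$.

(iii)$\Rightarrow$(i). By Lemma~\ref{lem:class}, $G\circ\psi_\mu\in\cF$ for all $\mu$, so $G$ is weakly commuting on $\Omega$. If Assumption~\ref{as:escape} holds, Theorem~\ref{thm:main} gives a potential.

Suppose instead that the $X_i$ are complete. For $\mu\in\RR^d$ let
\begin{align*}
\Psi_\mu=\psi_{\mu_1e_1}\circ\dots\circ\psi_{\mu_de_d},\qquad F(x,\mu)=G(\Psi_\mu(x)).
\end{align*}
Put $f_0=G$ and $f_k=f_{k-1}\circ\psi_{\mu_ke_k}$, so that $F(\cdot,\mu)=f_d$. By Lemma~\ref{lem:class}, each $f_k$ lies in $\cF$, and $X_if_k=(X_if_{k-1})\circ\psi_{\mu_ke_k}$ on $\Omega$. By the chain rule,
\begin{align*}
X_iF=X_if_d,\qquad\partial_iF=(X_if_{i-1})\circ\psi_{\mu_ie_i}\circ\dots\circ\psi_{\mu_de_d}.
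\end{align*}
Applying the previous identity repeatedly to both expressions, we obtain
\begin{align*}
X_iF(x,\mu)=\partial_iF(x,\mu)=K(\Psi_\mu(x))\,e_i\qquad\text{for }x\in\Omega,\ \mu\in\RR^d.
\end{align*}
So $F(\xinit,\cdot)=\nabla Q$ for a smooth convex function $Q$ on all of $\RR^d$, which is automatically closed and essentially smooth. Along a trajectory from $\xinit$, the function $F(x(t),\nu-\mu(t))$ has zero derivative in $t$, and so it equals $\nabla Q(\nu)$. Evaluating this identity and its derivative in $\nu$ at $\nu=\mu(t)$ gives (P1). The point $\Psi_\nu(\xinit)$ is reached with dual value $\nu$, which gives (P2).

For the last statement, sufficiency is Lemma~\ref{lem:rank}(a). Conversely, a mirror flow implies rank $d$ and condition (d) of Theorem~\ref{thm:main}, by the last paragraph of the proof of that theorem, which does not use Assumption~\ref{as:escape}. Condition (d) is all that was needed above to derive (ii).
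\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $m=n-d$. Let $N_k(x)\subseteq T_xM$ be the span of the brackets of lengths $2,\dots,k$ at $x$, with $N_1=\{0\}$. Each $\dim N_k$ is lower semicontinuous and bounded. So there is a dense open set on which $\dim N_1,\dots,\dim N_{m+2}$ are locally constant. Fix $x$ in this set. By hypothesis,
\begin{align*}
N_1(x)\subseteq N_2(x)\subseteq\dots\subseteq N_{m+2}(x)\subseteq T_xM\cap\ker\partial G(x),
\end{align*}
and the last space has dimension $m$. Hence $N_k=N_{k+1}$ near $x$ for some $k\le m+1$.

Near $x$, the bundle $N_k$ has a frame $\{B_l\}$, possibly empty, of brackets of length at most $k$. For smooth functions $c_l$, the field
\begin{align*}
\Big[X_i,\sum_lc_lB_l\Big]=\sum_l(X_ic_l)B_l+\sum_lc_l[X_i,B_l]
\end{align*}
is a section of $N_{k+1}=N_k$. Brackets of length two are also sections of $N_{k+1}=N_k$. By induction, so are all longer brackets. Thus \eqref{eq:bracket} holds on a dense set, and by continuity on $M$.

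For sharpness, let $m\ge1$ and $d\ge2$. Use coordinates $(w_1,\dots,w_d,z_1,\dots,z_m)$ on $\RR^n$, write $z_0=w_2$, and put
\begin{align*}
X_1=e^{z_m}\partial_{w_1}+\sum_{k=1}^mz_{k-1}\partial_{z_k},\qquad X_i=\partial_{w_i}\quad(2\le i\le d).
\end{align*}
Give $\RR^n$ the metric in which $e^{-z_m/2}X_1,X_2,\dots,X_d,\partial_{z_1},\dots,\partial_{z_m}$ are orthonormal. Every smooth Riemannian manifold embeds isometrically in a Euclidean space \citep{nash1956}, and we let $M$ be such an embedding of this one. The map $G=(w_1,\dots,w_d)$ is regular, and $\nabla G_i=X_i$.

We have $[\partial_{z_{k-1}},X_1]=\partial_{z_k}$ for $1\le k\le m$. So for $k\le m$, each bracket of length $k+1$ is $0$ or $\pm\partial_{z_k}$, and it annihilates $G$. However, $[\partial_{z_m},X_1]=e^{z_m}\partial_{w_1}$ is, up to sign, a bracket of length $m+2$, and it does not annihilate $G$.
\end{proof}

\end{document}
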